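# On the Minimax Regret of Delayed Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Weinberger and Ordentlich that sub-sampling is a minimax strategy for delayed prediction of individual sequences. The whole statement is covered: arbitrary losses when the horizon is a multiple of the delay plus one, and binary Hamming loss for every horizon. The second case, which is the longest part of the original proof, is reduced to one identity for a simple random walk, with no conversion of delayed strategies into non-delayed ones. The argument for the first case also covers logarithmic loss. An example shows that the regret formula can fail outside the two cases.

**Index Terms:** Delayed prediction, minimax regret, sub-sampling, random walk.

## 1 Introduction

In sequential prediction of an individual sequence $x^n=x_1x_2\cdots x_n$, a strategy is judged by its *regret*, the amount by which its expected loss exceeds that of the best constant action. For binary sequences and Hamming loss, the smallest worst-case regret was found by Cover [1]. Weinberger and Ordentlich [2] considered a decision maker from whom the $d$ latest observations are hidden. Such a decision maker can split the sequence into $d+1$ interleaved sub-sequences and run a non-delayed minimax strategy on each. Theorem 1 of [2] states that this *sub-sampling* strategy is exactly minimax in two cases: for every loss function when $d+1$ divides $n$, and for every $n$ under binary Hamming loss.

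The upper bound is immediate. For the lower bound, the proof in [2] takes sequences that are constant on blocks of length $d+1$, and converts the delayed strategy into a non-delayed one in two stages. When the last block is incomplete, the conversion is redefined on that block and the loss is recomputed. The regret is then written as a combination of the regrets of one auxiliary strategy at two horizons. Finally, this relation is summed over the block-constant sequences and evaluated by quoting Cover's theorem [2, Eqs. (16)–(23)].

The later arguments that we know prove less than the full theorem. The repetition argument is sketched in [3, Lemma 3] and recalled in [4], in both places without the incomplete block. Random signs held constant on blocks are used in [5] and, with unequal blocks, in [6] and [7]. Those proofs end with Khintchine's inequality, so they give the order of the regret but not its value.

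The simplification in this paper comes from averaging over the binary sequences *before* doing anything to the strategy. The strategy then drops out, and what remains is the expected absolute value of a positive combination of two consecutive positions of a random walk. Consecutive positions never have opposite signs, so the absolute value splits exactly into the two terms of the desired formula. Thus, Equation (4) below replaces Equations (16)–(23) of [2]. The incomplete block needs no auxiliary strategy and no decomposition of the loss. Only one inequality from Cover's theorem is used, and it is proved here.

The ingredients are not new. The block-constant sequences come from [2], as does the remark on signs, which appears there in terms of most frequent symbols. Removing the strategy by random signs is the device of [1] and [5]–[7]. For the divisible case and the upper bound we keep the ideas of [2], with the two conversions merged into one. What is claimed is a shorter route to the complete theorem, in which no result is quoted.

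Section 2 contains the proof and its extension to logarithmic loss. Section 3 shows that the hypotheses cannot simply be dropped.

## 2 Minimax regret under delay

Let $\mathcal A$ and $\mathcal B$ be finite sets of observations and actions, and let $\ell(b,a)\ge0$ be the loss of action $b$ on observation $a$. For a distribution $\pi$ on $\mathcal B$, write $\ell(\pi,a)=\sum_b\pi(b)\ell(b,a)$. Given a delay $d\ge0$ and a horizon $n$, put

$$k=d+1,\qquad n=km+r,\qquad 0\le r<k .$$

A strategy $p$ with delay $d$ uses at time $t$ a distribution $p_t$ on $\mathcal B$ that is a function of $x^{t-k}$, the empty string if $t\le k$. The Bayes envelope, the regret, and the minimax regret are, respectively,

$$B(x^n)=\min_{b\in\mathcal B}\sum_{t=1}^n\ell(b,x_t),\qquad R_p(x^n)=\sum_{t=1}^n\ell(p_t,x_t)-B(x^n),\qquad R_d(n)=\min_p\max_{x^n}R_p(x^n).$$

The last minimum is attained by compactness, and $R_d(0)=0$.

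In the binary case with Hamming loss, we take $\mathcal A=\mathcal B=\{-1,+1\}$ and describe $p_t$ by its mean $\mu_t\in[-1,1]$. The loss at time $t$ is $(1-\mu_tx_t)/2$, and the Bayes envelope is $(n-|\sum_tx_t|)/2$. Hence,

$$2R_p(x^n)=\Big|\sum_{t=1}^nx_t\Big|-\sum_{t=1}^n\mu_tx_t .\tag{1}$$

Let $Y_1,Y_2,\ldots$ be independent uniform signs, and let $S_h=Y_1+\cdots+Y_h$, with $S_0=0$. The next bound is Cover's [1], and its proof is the standard one (see [8], [9]).

**Lemma 1** *For binary Hamming loss and every $h\ge0$, we have $2R_0(h)\le E|S_h|$.*

*Proof:* For a string $u$ of $j\le h$ signs, let $f(u)=E|u_1+\cdots+u_j+S_{h-j}|$. If $j<h$, then $f(u)$ is the average of $f(u,+1)$ and $f(u,-1)$, which differ by at most $2$. Thus, $f(u,\pm1)=f(u)\pm\mu(u)$ for some $\mu(u)\in[-1,1]$. On a sequence $y^h$, predict at time $j$ with mean $\mu_j=\mu(y^{j-1})$. Then

$$\sum_{j=1}^h\mu_jy_j=\sum_{j=1}^h\big[f(y^j)-f(y^{j-1})\big]=\Big|\sum_{j=1}^hy_j\Big|-E|S_h|,$$

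so that, by (1), the regret is $\frac12E|S_h|$ on every sequence. □

For $1\le i\le k$, let $x[i]=x_ix_{i+k}x_{i+2k}\cdots$ be the $i$-th sub-sequence of $x^n$. Of these sub-sequences, $k-r$ have length $m$ and $r$ have length $m+1$. The sub-sampling strategy runs on each of them a non-delayed minimax strategy for its length. It has delay $d$, because successive entries of a sub-sequence are $k$ time instants apart. Denote its regret by $R_{\rm SS}(x^n)$.

**Theorem 1 (Weinberger and Ordentlich [2])** *Assume either that $r=0$, with an arbitrary loss, or that the loss is the binary Hamming loss, with an arbitrary $n$. Then*

$$R_d(n)=(k-r)R_0(m)+rR_0(m+1),\tag{2}$$

*and $R_{\rm SS}(x^n)\le R_d(n)$ for every $x^n\in\mathcal A^n$.*

*Proof:* For the lower bound, fix a strategy $p$ with delay $d$. Call the times $t\le n$ with $\lceil t/k\rceil=j$ the $j$-th *block*. Given $y_1,y_2,\ldots$, form $x^n$ by setting $x_t=y_j$ throughout block $j$. For $t$ in this block we have $t-k\le(j-1)k$, so $p_t$ is a function of $y^{j-1}$ alone.

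Suppose first that $r=0$. Let $q_j$ be the average of the $k$ distributions $p_t$ of block $j$. It is a function of $y^{j-1}$, so $q$ is a non-delayed strategy with horizon $m$. Since $\ell(\pi,a)$ is linear in $\pi$, and $B(x^n)=kB(y^m)$,

$$R_p(x^n)=k\sum_{j=1}^m\ell(q_j,y_j)-kB(y^m)=kR_q(y^m).\tag{3}$$

By the definition of $R_0(m)$, this is at least $kR_0(m)$ for some $y^m$.

Suppose next that the loss is the binary Hamming loss, and take $y_j=Y_j$. Each $x_t$ is then a uniform sign independent of $\mu_t$, so the last sum in (1) has mean zero. The first sum is $kS_m+rY_{m+1}=(k-r)S_m+rS_{m+1}$. As $S_m$ and $S_{m+1}$ are adjacent integers, they cannot have opposite signs. Therefore,

$$2E\,R_p(x^n)=E\big|(k-r)S_m+rS_{m+1}\big|=(k-r)E|S_m|+rE|S_{m+1}| .\tag{4}$$

By Lemma 1, the regret of $p$ on some sequence is at least the right-hand side of (2).

For the upper bound, note that $B(x^n)\ge\sum_iB(x[i])$, since each sub-sequence may use its own best action. So $R_{\rm SS}(x^n)$ is at most the sum of the regrets on the $k$ sub-sequences, which is at most $(k-r)R_0(m)+rR_0(m+1)$. This matches the lower bound in both cases and proves both assertions. □

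**Discussion.** The proof shows that block-constant uniform signs are a least favorable distribution in the binary case, for all $n$ and $d$. Since $E|S_{m+1}|=E|S_m|+\Pr\{S_m=0\}$, the value of the game is

$$R_d(n)=\frac k2\,E|S_m|+\frac r2\Pr\{S_m=0\}.$$

The incomplete block causes no difficulty because one random sequence is least favorable for the horizons $m$ and $m+1$ at once, and the two horizons share a best action. The first of these properties also underlies the exact solution for random horizons in [10, Theorem 2].

**Logarithmic loss.** The extension to this loss, given in [2] for $r=0$, follows from the same proof. Here $p_t$ is a distribution on $\mathcal A$, the loss is $\ell(\pi,a)=-\log\pi(a)$, and $B(x^n)=\min_\pi\sum_t\ell(\pi,x_t)$ is $n$ times the empirical entropy. Minimax strategies exist by compactness and lower semicontinuity. The relations $B(x^n)=kB(y^m)$ and $B(x^n)\ge\sum_iB(x[i])$ hold as before. Since $\ell(\pi,a)$ is convex in $\pi$, the first equality in (3) becomes "$\ge$", which is the direction required. Hence, $R_d(km)=kR_0(m)$, and sub-sampling attains this value.

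## 3 Incomplete blocks with general losses

This section is not needed for Theorem 1. It shows that (2) can fail for $r\ne0$, even with two observations and two actions.

**Example.** Let $\mathcal A=\mathcal B=\{0,1\}$, with $\ell(0,0)=\ell(1,1)=0$, $\ell(1,0)=1$, and $\ell(0,1)=2$. Take $d=1$ and $n=3$, so that the right-hand side of (2) is $R_0(1)+R_0(2)$.

If the observations are independent and equal to $1$ with probability $1/3$, both actions have expected loss $2/3$ at each step. The expected Bayes envelope is $0$ for one observation and $4/9$ for two. Thus,

$$R_0(1)+R_0(2)\ge\frac23+\Big(\frac43-\frac49\Big)=\frac{14}9 .$$

Now consider the delayed strategy whose first action is $1$ with probability $1/3$, whose second action is $1$, and whose third action is $x_1$. Its performance is as follows.

| $x^3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
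| Expected loss | 4/3 | 10/3 | 1/3 | 7/3 | 10/3 | 7/3 | 7/3 | 4/3 |
| $B(x^3)$ | 0 | 2 | 2 | 1 | 2 | 1 | 1 | 0 |

Consequently, $R_1(3)\le4/3<14/9$, and (2) does not hold.
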